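# A short proof of strong convergence for the inertial forward-backward splitting method in Banach spaces

Claude

*Autonomous unpublished manuscript*

*Abstract.* Cholamjiak and Shehu proved that an inertial Halpern-type forward-backward method converges strongly to a zero of the sum of an inverse strongly accretive operator and an $m$-accretive operator in a uniformly convex and $q$-uniformly smooth Banach space. They assume that a zero exists, that the step sizes stay in an admissible range, that the anchor weights vanish but are not summable, and that the inertial and error terms are negligible relative to these weights. We give a short, self-contained proof under the same assumptions. We average one inequality with the weights of the iteration itself and minimize the mean $q$th power of the distance to the iterates. The proof needs neither Reich's theorem on the implicit approximating path nor the usual division into two cases, and it constructs the sunny nonexpansive retraction that describes the limit.

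*Keywords*: inertial term; forward-backward splitting; Halpern iteration; asymptotic center; strong convergence; Banach space

*MSC 2020*: 47H06, 47H09, 47J25

## 1. Introduction

Let $X$ be a real Banach space, and let $A\colon X\to X$ and $B\colon X\to 2^X$ be accretive. We are concerned with the problem of finding $x\in X$ such that

$$0\in Ax+Bx. \tag{1.1}$$

Its solution set is denoted by $S$. The forward-backward method treats (1.1) by iterating the maps $T_r=J_r^B(I-rA)$, where $J_r^B=(I+rB)^{-1}$. In infinite dimensions one can in general expect only weak convergence from this method.

In [10], López, Martín-Márquez, Wang and Xu obtained strong convergence in uniformly convex and $q$-uniformly smooth spaces by adding the anchor term of Halpern [8]. Cholamjiak and Shehu [5] then included an inertial step. In the same class of spaces, under the assumptions recalled in Section 3, they proved that

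$$\begin{cases} y_n=x_n+\beta_n(x_n-x_{n-1}),\\ x_{n+1}=\alpha_nx_0+(1-\alpha_n)\big(J^B_{r_n}(y_n-r_n(Ay_n+a_n))+b_n\big)\end{cases} \tag{1.2}$$

converges in norm to $Q(x_0)$, where $Q$ is the sunny nonexpansive retraction onto $S$.

Besides estimates for $T_r$ taken from [10], their proof has three parts. Reich's theorem [13] supplies the limit of the implicit path $z_t=tx_0+(1-t)T_rz_t$ as $t\to0$. A comparison with this path, as in Shioji and Takahashi [14], gives an asymptotic variational inequality for the iterates. Finally, two cases are treated, according to whether the distance to the limit is eventually monotone, by the device of Maingé [11].

The shortest alternative known to us is to regard the inertial term as an error and to apply the theorem of Aoyama and Toyoda on strongly nonexpansive sequences [1, Theorem 3.1 and Corollary 4.8], which covers a wider class of spaces. That theorem rests on the same three parts; see [1, Lemmas 2.2, 2.3, 2.10 and 3.3].

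**Contribution.** We prove the main theorem of [5], with its hypotheses unchanged, by a direct argument.

- ▷ The three parts above are replaced by one averaged inequality, (3.4), and one minimization. There is no implicit path, no case distinction, no weak compactness argument and no Banach limit.
- ▷ The existence of $Q$ is a conclusion of the proof. From Banach space theory we quote only basic properties of the duality mapping and the inequality that defines the constant $k_q$ in the hypotheses.

The minimization is the asymptotic center method of Edelstein [7], in the form used by Morales [12] to prove Reich's theorem; see also Kohlenbach and Sipoş [9, Section 3]. There it is applied to the implicit path. The step that we have not found in the literature is to apply it to means of the explicit iterates, formed with the Halpern weights. The lemmas of Section 2 are versions of known facts, and we prove and attribute each of them.

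## 2. Preliminaries

Throughout, $X$ is a real uniformly convex and $q$-uniformly smooth Banach space, with $1<q\le2$. For $x\in X$, let $j_q(x)$ be the unique functional with $\langle x,j_q(x)\rangle=\|x\|^q$ and $\|j_q(x)\|=\|x\|^{q-1}$. The map $j_q$ is odd and norm continuous [6]. By [15, Corollary 1′], $q$-uniform smoothness is equivalent to the existence of $k_q>0$ such that

$$\|x+y\|^q\le\|x\|^q+q\langle y,j_q(x)\rangle+k_q\|y\|^q,\qquad x,y\in X. \tag{2.1}$$

As in [5], $k_q$ denotes the best such constant.

An operator $B$ is *accretive* if $\langle w-w',j_q(x-x')\rangle\ge0$ whenever $w\in Bx$ and $w'\in Bx'$. This implies $\|x-x'\|\le\|x-x'+s(w-w')\|$ for all $s>0$. It is *$m$-accretive* if, in addition, $I+sB$ is onto for all $s>0$. Then $J_s^B\colon X\to X$ is single-valued and nonexpansive, and

$$w\in Bv\iff v=J_s^B(v+sw). \tag{2.2}$$

For $\alpha>0$, an operator $A\colon X\to X$ is *$\alpha$-inverse strongly accretive ($\alpha$-isa) of order $q$* if

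$$\langle Ax-Ay,j_q(x-y)\rangle\ge\alpha\|Ax-Ay\|^q,\qquad x,y\in X.$$

For such $A$ and $m$-accretive $B$ we write

$$\rho=(\alpha q/k_q)^{1/(q-1)},\qquad T_r=J_r^B(I-rA),\qquad T=T_\rho.$$

A retraction $Q$ of $X$ onto a subset is *sunny* if $Q(Qu+t(u-Qu))=Qu$ for all $u\in X$ and $t\ge0$.

Uniform convexity is used only in the following standard form (cf. [15]).

**Lemma 2.1.** *For $R,\varepsilon>0$ there is $\eta=\eta(R,\varepsilon)>0$ such that $\|x\|,\|y\|\le R$ and $\|x-y\|\ge\varepsilon$ imply*

$$\Big\|\frac{x+y}2\Big\|^q\le\frac{\|x\|^q+\|y\|^q}2-\eta.$$

*Proof.* Otherwise there are bounded sequences with $\|x_n-y_n\|\ge\varepsilon$, $\|x_n\|\to s$, $\|y_n\|\to t$ and $\|(x_n+y_n)/2\|\to m$, where $(s^q+t^q)/2=m^q$. Since $m\le(s+t)/2$, strict convexity of the $q$th power gives $s=t=m\ge\varepsilon/2$. The unit vectors $x_n/\|x_n\|$ and $y_n/\|y_n\|$ then stay apart while the norms of their midpoints tend to $1$. This contradicts uniform convexity. □

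The next lemma takes the place of [10, Lemmas 3.1–3.3]. Part (iii) is a form of the strong nonexpansiveness of Bruck and Reich [4].

**Lemma 2.2.** *Let $A$ be $\alpha$-isa of order $q$ and let $B$ be $m$-accretive. Let $r=\lambda\rho$ with $0<\lambda\le1$, and let $v=T_rx$. Then:*

(i) *$T_r$ is nonexpansive and its fixed point set is $S$.*

(ii) *$\|v-Tv\|\le\|x-v\|/\lambda$.*

(iii) *If $p\in S$, $\|x-p\|\le R$ and $\|x-v\|\ge\varepsilon$, then $\|v-p\|^q\le\|x-p\|^q-(1-\lambda)\eta(R,\varepsilon)$.*

*Proof.* (i) By (2.1),

$$\|x-y-r(Ax-Ay)\|^q\le\|x-y\|^q-r(\alpha q-k_qr^{q-1})\|Ax-Ay\|^q\le\|x-y\|^q.$$

Hence $I-rA$ and $T_r$ are nonexpansive. By (2.2), $p=T_rp$ if and only if $-Ap\in Bp$.

(ii) Put $U=I-\rho A$, which is nonexpansive by the preceding estimate. Since $(x-v)/r-Ax\in Bv$, formula (2.2) with $s=\rho$ gives

$$v=J^B_\rho\big(Ux+(1/\lambda-1)(x-v)\big).$$

Thus $\|v-Tx\|\le(1/\lambda-1)\|x-v\|$. Now add $\|Tx-Tv\|\le\|x-v\|$.

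(iii) Formula (2.2) with $s=r/2$ gives $v=J^B_{r/2}\big(\frac{x+v}2-\frac r2Ax\big)$ and $p=J^B_{r/2}\big(p-\frac r2Ap\big)$. Put $m=\frac{x+v}2-p$. Since $\|v-p\|\le\|x-p\|$,

$$\begin{aligned}\|v-p\|&\le\Big\|m-\frac r2(Ax-Ap)\Big\|=\Big\|(1-\lambda)m+\frac\lambda2\big[(v-p)+(Ux-Up)\big]\Big\|\\&\le(1-\lambda)\|m\|+\lambda\|x-p\|.\end{aligned}$$

By convexity, $\|v-p\|^q\le(1-\lambda)\|m\|^q+\lambda\|x-p\|^q$. By Lemma 2.1, $\|m\|^q\le\|x-p\|^q-\eta(R,\varepsilon)$. □

We identify the limit through the classical description of sunny nonexpansive retractions due to Bruck [3].

**Lemma 2.3.** *Let $\emptyset\ne S\subset X$. For each $u\in X$ there is at most one $p\in S$ such that*

$$\langle u-p,j_q(p-y)\rangle\ge0\qquad\text{for all }y\in S. \tag{2.3}$$

*If such a point $p=Qu$ exists for every $u$, then $Q$ is the unique sunny nonexpansive retraction of $X$ onto $S$.*

*Proof.* Let $p,p'$ solve (2.3) for $u,u'$, respectively. Taking $y=p'$ in the first inequality, $y=p$ in the second, and adding, we get $\|p-p'\|^q\le\langle u-u',j_q(p-p')\rangle$. Hence $\|p-p'\|\le\|u-u'\|$, which gives uniqueness and nonexpansiveness. If $u\in S$, then $p=u$ solves (2.3). Replacing $u$ by $p+t(u-p)$ multiplies (2.3) by $t$, so $Q$ is sunny.

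Conversely, let $Q'$ be any sunny nonexpansive retraction onto $S$, and let $p=Q'u$. For $y\in S$ and $t>0$,

$$\|p-y\|=\|Q'(p+t(u-p))-Q'y\|\le\|p-y+t(u-p)\|.$$

Take $q$th powers, apply (2.1), cancel $\|p-y\|^q$, divide by $t$ and let $t\to0$. This gives (2.3). □

Finally, let $\{\alpha_n\}\subset(0,1)$ satisfy $\sum\alpha_n=\infty$. For a real sequence $\{t_k\}$, define its *means* by

$$M_1[t_k]=t_1,\qquad M_n[t_k]=(1-\alpha_n)M_{n-1}[t_k]+\alpha_nt_n\quad(n\ge2).$$

Here $k$ is a dummy index. Thus $M_n[t_k]$ is a convex combination of $t_1,\dots,t_n$, with weights that depend only on $\{\alpha_n\}$. The following is the usual lemma on recursive inequalities (cf. [16]), with the mean retained in the conclusion.

**Lemma 2.4.** (i) *If $t_n\le t_n'$ for all large $n$, then $M_n[t_k]\le M_n[t_k']+o(1)$. In particular, $t_n\to0$ implies $M_n[t_k]\to0$.*

(ii) *If $s_{n+1}\le(1-\alpha_n)s_n+\alpha_nt_n$ for all $n$, then $s_{n+1}\le M_n[t_k]+o(1)$.*

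*Proof.* For fixed $k$, the weight of $t_k$ in $M_n$ is at most $\prod_{i=k+1}^n(1-\alpha_i)$, which tends to $0$. This gives (i). For (ii), iterate the inequality $s_{n+1}-M_n[t_k]\le(1-\alpha_n)(s_n-M_{n-1}[t_k])$. □

## 3. Approximation method

We recall the hypotheses and the algorithm of [5].

**Assumption 3.1.** The space $X$ is uniformly convex and $q$-uniformly smooth, $A\colon X\to X$ is $\alpha$-isa of order $q$, $B\colon X\to2^X$ is $m$-accretive, and $S=(A+B)^{-1}(0)$ is nonempty.

**Assumption 3.2.** The sequences $\{\alpha_n\}\subset(0,1)$, $\{a_n\},\{b_n\}\subset X$ and $\{\varepsilon_n\},\{r_n\}\subset(0,\infty)$ satisfy:

(i) $\|a_n\|=o(\alpha_n)$ and $\|b_n\|=o(\alpha_n)$;

(ii) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

(iii) $0<\liminf r_n\le\limsup r_n<\rho=(\alpha q/k_q)^{1/(q-1)}$;

(iv) $\varepsilon_n=o(\alpha_n)$.

**Algorithm 3.1.** Fix $\beta\in[0,1)$ and $x_0,x_1\in X$. For $n\ge1$, take any $\beta_n\in[0,\beta]$ with $\beta_n\|x_n-x_{n-1}\|\le\varepsilon_n$, and compute $y_n$ and $x_{n+1}$ from (1.2).

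**3.1. Convergence analysis.** Let Assumptions 3.1 and 3.2 hold, and put $u=x_0$. After discarding finitely many indices, while keeping the anchor $u$, we may assume that for some $c>0$,

$$c\le r_n/\rho\le1-c\qquad\text{for all }n. \tag{3.1}$$

We first absorb the inertial term and the errors into a single null sequence.

**Lemma 3.1.** *Let $v_n=T_{r_n}x_n$. The sequences $\{x_n\}$ and $\{v_n\}$ are bounded, and*

$$x_{n+1}=v_n+\alpha_n(u-v_n+e_n),\qquad\text{where }e_n\to0. \tag{3.2}$$

*Proof.* Define $e_n$ by the equation in (3.2). Since $J_{r_n}^B$ and $T_{r_n}$ are nonexpansive,

$$\alpha_n\|e_n\|\le\|y_n-x_n\|+r_n\|a_n\|+\|b_n\|\le\varepsilon_n+\rho\|a_n\|+\|b_n\|=o(\alpha_n).$$

For $p\in S$ we have $\|v_n-p\|\le\|x_n-p\|$, and so

$$\|x_{n+1}-p\|\le(1-\alpha_n)\|x_n-p\|+\alpha_n\big(\|u-p\|+\sup_k\|e_k\|\big).$$

Boundedness follows by induction. □

For $p\in S$, set

$$d_n(p)=\frac{1-\alpha_n}{\alpha_n}\big(\|x_n-p\|^q-\|v_n-p\|^q\big)\ge0. \tag{3.3}$$

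The rest of the proof is drawn from the following inequality.

**Lemma 3.2.** *For every $p\in S$,*

$$\|x_{n+1}-p\|^q+(q-1)M_n\big[\|v_k-p\|^q\big]+M_n[d_k(p)]\le qM_n\big[\langle u-p,j_q(v_k-p)\rangle\big]+o(1). \tag{3.4}$$

*Proof.* Write $\Gamma_n=\|x_n-p\|^q$, $\Delta_n=\|v_n-p\|^q$ and $g_n=\langle u-p,j_q(v_n-p)\rangle$. Apply (2.1) to (3.2). By Lemma 3.1 and $\alpha_n^q=o(\alpha_n)$,

$$\begin{aligned}\Gamma_{n+1}&\le\Delta_n+q\alpha_n(g_n-\Delta_n)+o(\alpha_n)\\&=(1-\alpha_n)\Gamma_n+\alpha_n\big[qg_n-(q-1)\Delta_n-d_n(p)+o(1)\big].\end{aligned}$$

Now use Lemma 2.4. □

We can now prove the main theorem of [5].

**Theorem 3.1.** *Under Assumptions 3.1 and 3.2, there is a unique sunny nonexpansive retraction $Q$ of $X$ onto $S$, and every sequence $\{x_n\}$ generated by Algorithm 3.1 converges in norm to $Q(x_0)$.*

*Proof.* *Step 1: the residuals vanish in the mean.* Fix $y\in S$. The right side of (3.4) is bounded and the terms on its left are nonnegative, so $K=\sup_nM_n[d_k(y)]$ is finite. Let $\varepsilon>0$ and $R>\sup_n\|x_n-y\|$. Whenever $\|x_n-v_n\|\ge\varepsilon$, Lemma 2.2 (iii) and (3.1) give

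$$d_n(y)\ge c\,\eta(R,\varepsilon)\frac{1-\alpha_n}{\alpha_n}.$$

This lower bound tends to infinity, while $\|x_n-v_n\|\le2R$. Hence $\|x_n-v_n\|\le\varepsilon+\varepsilon d_n(y)$ for all large $n$, and Lemma 2.4 (i) yields $\limsup_nM_n[\|x_k-v_k\|]\le\varepsilon(1+K)$. As $\varepsilon$ is arbitrary, Lemma 2.2 (ii) and (3.1) show that

$$M_n\big[\|v_k-Tv_k\|\big]\to0. \tag{3.5}$$

*Step 2: the center of the means lies in $S$.* Let $N$ be any infinite set of indices, and define

$$F(x)=\limsup_{n\in N}M_n\big[\|v_k-x\|^q\big],\qquad x\in X.$$

Since $\{v_k\}$ is bounded, $F$ is Lipschitz on bounded sets and $F(x)\to\infty$ as $\|x\|\to\infty$. For $x,x'$ in a fixed bounded set with $\|x-x'\|\ge\varepsilon$, Lemma 2.1 gives

$$\inf F\le F\Big(\frac{x+x'}2\Big)\le\frac{F(x)+F(x')}2-\eta,$$

where $\eta>0$ depends only on that set and on $\varepsilon$. Thus every minimizing sequence is Cauchy, and $F$ has a unique minimizer $p$.

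Since $T$ is nonexpansive, $\|v_k-Tp\|\le\|v_k-p\|+\|v_k-Tv_k\|$. All these terms are bounded, so for some constant $C$,

$$\|v_k-Tp\|^q\le\|v_k-p\|^q+C\|v_k-Tv_k\|.$$

By (3.5), $F(Tp)\le F(p)$. Therefore $Tp=p$, that is, $p\in S$.

*Step 3: a subsequence converges to the center.* Put $G_n=M_n[\langle u-p,j_q(v_k-p)\rangle]$. For $t>0$, apply (2.1) to $(v_k-p)-t(u-p)$ and take means. This gives

$$F(p)\le F(p+t(u-p))\le F(p)-qt\liminf_{n\in N}G_n+k_qt^q\|u-p\|^q.$$

Cancelling $F(p)$, dividing by $t$ and letting $t\to0$, we obtain $\liminf_{n\in N}G_n\le0$. By (3.4), there is an infinite set $N'\subset N$ along which

$$x_{n+1}\to p\qquad\text{and}\qquad M_n\big[\|v_k-p\|^q\big]\to0. \tag{3.6}$$

*Step 4: the center solves* (2.3). Let $h\colon X\to\mathbb R$ be continuous and bounded on bounded sets. For each $\varepsilon>0$ there is $C_\varepsilon$ such that $|h(v_k)-h(p)|\le\varepsilon+C_\varepsilon\|v_k-p\|^q$ for all $k$. So (3.6) implies $M_n[h(v_k)]\to h(p)$ along $N'$.

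Now write (3.4) for an arbitrary $y\in S$ in place of $p$, drop the term $M_n[d_k(y)]\ge0$, and pass to the limit along $N'$. We get

$$q\|p-y\|^q\le q\langle u-y,j_q(p-y)\rangle,$$

which is (2.3).

By Lemma 2.3, the point $p$ does not depend on $N$. Thus every subsequence of $\{x_n\}$ has a further subsequence converging to this same point, and $x_n\to p$. Since the algorithm can be started at any $x_0$, we have also shown that (2.3) is solvable for every $u\in X$. Lemma 2.3 now gives the retraction $Q$ and the identity $p=Q(x_0)$. □

**Remark 3.1.** In the two-case argument of [5], the selected indices depend on the distances to the prospective limit. That point must therefore be known beforehand, and Reich's theorem provides it. The weights in (3.4) are the same for all $p\in S$. This lets us choose $p$ afterwards, so that the right side of (3.4) is asymptotically nonpositive along a subsequence.

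## 4. Application to signal recovery

For completeness we record the case used for compressed sensing in [5, Sections 4.1 and 5].

**Theorem 4.1.** *Let $H$ be a real Hilbert space. Let $f\colon H\to(-\infty,\infty]$ be proper, convex and lower semicontinuous, and let $g\colon H\to\mathbb R$ be convex with a $1/L$-Lipschitz gradient, $L>0$. Suppose that the set $S$ of minimizers of $f+g$ is nonempty and that Assumption 3.2 holds with $\rho=2L$. Then the iterates of Algorithm 3.1, with $A=\nabla g$ and $J_r^B=\operatorname{prox}_{rf}$, converge in norm to the point of $S$ nearest to $x_0$.*

*Proof.* Here $q=2$ and $k_2=1$. The operator $B=\partial f$ is maximal monotone, hence $m$-accretive, and $S=(A+B)^{-1}(0)$. By the Baillon–Haddad theorem [2], a $1/L$-Lipschitz gradient of a convex function is $L$-isa of order $2$. So Theorem 3.1 applies, and in $H$ the inequality (2.3) characterizes the nearest point. □
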